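# Guaranteed Tensor Recovery via Sketching at Length $nk+k^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

How short can a linear sketch of a tensor be, if its low-rank part is to be recovered in polynomial time? We answer this question with no assumption on the rank-one components. We construct one oblivious sketch of length $\tilde O(nk+k^2)$ and a polynomial-time decoder that, for every $X\in\mathbb R^{n\times n\times n}$, returns with high probability a tensor $\hat X$ with
$$\|\hat X-X\|_F\le O(1)\cdot\min_T\left(\|X-T\|_F+\|T\|_*/\sqrt k\right),$$
where $\|\cdot\|_*$ is the tensor nuclear norm. Known polynomial-time methods need length about $n^{3/2}k$ or $nk+k^3$. The result extends to tensors of order $p$ at a cost polynomial in $p$. For $k\le n$ the length is optimal up to logarithmic factors, even among decoders with unlimited time. For $k>n$, unlimited time still permits length $\tilde O(nk)$, but we prove that every polynomial-time scheme needs length $k^{2-o(1)}$ under the tensor PCA conjecture, however its measurements are designed. For each fixed order, the polynomial-time sketch length is therefore $\min\{n^p,\,nk+k^2\}$ up to subpolynomial factors, assuming that conjecture.

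## 1 Introduction

A sum of $k$ rank-one tensors in dimension $n$ has about $nk$ parameters. For matrices, a linear sketch of about that length suffices for stable and efficient recovery [1]. For tensors, the same length suffices in principle [2], but the associated decoding problem is intractable in general.

Wang, Tung, Smola and Anandkumar [3] proposed to carry out CP decomposition entirely on a tensor sketch, which can be updated quickly from rank-one data. A central target of theirs is the $k\times k\times k$ tensor that remains after dimension reduction, which is too large when $k$ is in the thousands. Their guarantee assumes orthogonal components and a fresh sketch for each contraction. For $n$ components of comparable weight it requires length $\Omega(n^3)$, the size of the tensor itself. General-purpose sketches developed since then also pay for the cubic core [4, 5].

We show that the cubic cost can be removed with no assumption on the components, and we determine what replaces it. The contributions are the following.

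**Recovery without assumptions:** One sketch of length $\tilde O(nk+k^2)$ gives the tensor analogue of the $\ell_2/\ell_1$ guarantee of compressed sensing (Theorem 1). The components may be coherent, linearly dependent, more numerous than $n$, or not identifiable. The noise is arbitrary. The output is explicit, so its error bound covers all contractions at once, including adaptively chosen ones.

**Fast sketch construction:** The sketch consists of tensor sketches of $X$, of its random slices and of its unfoldings. Adding a rank-one term takes time $\tilde O(nk+k^2)$. An empirical moment tensor can thus be sketched in one pass without being formed.

**Higher-order tensors:** The exponent of $k$ does not grow with the order. Length $\tilde O(pnk+p^6k^2)$ and time $\mathrm{poly}(n,k,p)$ suffice for order $p$ (Theorem 2).

**Matching lower bounds:** The term $nk$ is necessary unconditionally. The term $k^2$ is necessary for polynomial-time schemes under the tensor PCA conjecture (Theorem 3). This reduction applies to every efficiently samplable distribution of measurements.

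We recover the tensor, not a list of its CP factors. Any decomposition method can then be applied to it (Corollary 1).

**Related works:** With Gaussian measurements or uniformly sampled entries, convex relaxations based on unfoldings [6] and on sum-of-squares [7, 8] use on the order of $n^{3/2}$ or more measurements already at rank one. Barak and Moitra [7] prove a nuclear-norm error bound of the kind studied here for completion, and give evidence that $n^{3/2}$ is inherent in that model.

Designed measurements do better in $n$. Tucker-type sketches [4, 5] have length $O(nk+k^3)$ at best, and tensor train sketches [9] have length of order $nk^2$. They give relative error, which is stronger than our guarantee for tensors of exactly low rank, but they use only the ranks of unfoldings. Haselby, Iwen, Karnik and Wang [10] sample slices and fibres, and recover exactly low-rank tensors under incoherence and the independence conditions of Jennrich's algorithm. Table 1 compares the assumption-free approaches. Composing its first two rows would still leave a term $k^{5/2}$.

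*Table 1: Sketch lengths that each technique yields for the guarantee in the abstract, up to logarithmic factors.*

| Technique | Length | Decoding time |
|---|---|---|
| Random measurements and sum-of-squares [7, 11] | $n^{3/2}k$ | polynomial |
| Tucker sketch [4, 5] | $nk+k^3$ | polynomial |
| Gaussian sketch and exhaustive search | $nk$ | exponential |
| This work | $nk+k^2$ | polynomial |

Several ingredients are borrowed. Bounding a cubic form through a rearranged Gram matrix is the method of [7, 11]. We use randomized range finding [12] and residual refinement with fresh measurements [13]. We also use stochastic saddle-point mirror descent [14], with matrix entropy [15] and clipped gradients [16]. The new step in the upper bound is to estimate the rearranged Gram matrix from sketched slices inside such a game, with a variance bound in which the dimensions cancel.

## 2 Preliminaries

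**Tensors and norms.** We write $|X|$ for the Frobenius norm and $\|A\|$ for the operator norm of a matrix. The letter $C$ denotes absolute constants that may change between occurrences, and $\tilde O$ hides powers of $\log(kp)$. We assume $k\ge2$. The nuclear norm $\|T\|_*$ is the least $\sum_i|w_i|$ over representations $T=\sum_iw_i\theta_i$ with $\theta_i$ of rank one and unit norm.

For a third-order tensor $T$, let $T_{(c)}$ be the unfolding whose rows are indexed by mode $c$, and let $G_c(T)=T_{(c)}T_{(c)}^\top$. The *slices* of $T$ are the matrices $T_l=T(I,I,e_l)$. We let $[T]$ be the matrix whose columns are $\mathrm{vec}(T_l)$. Thus $G_1(T)=\sum_lT_lT_l^\top$ and $G_2(T)=\sum_lT_l^\top T_l$. A matrix acting on the first two modes of $T$ acts on $[T]$ from the left.

**Recovery schemes.** Put
$$\sigma_k(X)=\min_T\left(|X-T|+\|T\|_*/\sqrt k\right).$$
An *$(n,p,k)$-scheme* of length $b$ and factor $\alpha$ is a random linear map $S:(\mathbb R^n)^{\otimes p}\to\mathbb R^b$ together with a decoder. For each fixed $X$, the decoder receives $(S,SX)$ and must return $\hat X$ with $|\hat X-X|\le\alpha\,\sigma_k(X)$ with probability at least $2/3$. Running times count real arithmetic operations.

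**Tensor sketch.** A tensor sketch $S$ of length $s$ [17] multiplies the entry at $(i_1,\dots,i_q)$ by $\xi_1(i_1)\cdots\xi_q(i_q)$ and adds it to bucket $\sum_ch_c(i_c)\bmod s$. The signs $\xi_c$ and hashes $h_c$ are drawn independently from 4-wise independent families. We use only $q\le3$. A rank-one tensor is sketched by FFT in time $O(n+s\log s)$. For all fixed $x,y$ [18, proof of Lemma 2],
$$\mathbb E\,S^\top S=I,\qquad \mathbb E\langle(S^\top S-I)x,y\rangle^2\le\frac Cs|x|^2|y|^2.\tag{1}$$
Consequently, a rescaled median over $O(\log(1/\delta))$ sketches of constant length gives $\rho$ with $|x|\le\rho\le2|x|$, with probability $1-\delta$. We call this a *norm sketch*.

**Gaussian sketch.** Let $H$ have $m$ rows and independent $\mathcal N(0,1/m)$ entries. For fixed matrices $x,y$,
$$\mathbb E\langle Hx,Hy\rangle=\langle x,y\rangle,\qquad\mathrm{Var}\langle Hx,Hy\rangle\le\frac2m|x|^2|y|^2.\tag{2}$$
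If $U$ has $r$ orthonormal columns, all singular values of $HU$ lie within $(\sqrt r+t)/\sqrt m$ of $1$ with probability at least $1-2e^{-t^2/2}$ [19]. In particular $\mathbb E\|HU\|^4\le C$ when $r\le m$.

**Partial transpose.** For a matrix $W$ on $\mathbb R^{n_1}\otimes\mathbb R^{n_2}$, define $W^\Gamma_{(a,b),(a',b')}=W_{(a,b'),(a',b)}$. This map is a self-adjoint involution and preserves symmetry. Let
$$\mathcal C=\{Z:\ Z\succeq0,\ Z^\Gamma=Z\}.$$
The marginals of $Z$ are defined by $\langle Z^{(1)},P\rangle=\langle Z,P\otimes I\rangle$ and $\langle Z^{(2)},Q\rangle=\langle Z,I\otimes Q\rangle$.

## 3 Tensor recovery via sketching

The decoder has three layers. The outer layer is projected gradient descent over a tractable relaxation of the nuclear ball. The middle layer cuts the residual into blocks with nearly flat spectra. The inner layer learns one block.

Let $K=2^J$ be the least power of two that is at least $C_1k$, and put $\lambda=C_2(J+1)^3$. Here $C_1$ and $C_2$ are sufficiently large absolute constants.

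### 3.1 A relaxed nuclear ball

We say that $Z\in\mathcal C$ *certifies $T$ at radius $\nu$* if $\operatorname{tr}Z\le1$ and there is $Y$ with
$$\begin{pmatrix}Z&[T]\\ [T]^\top&Y\end{pmatrix}\succeq0,\qquad\operatorname{tr}Y\le\nu^2.$$
Let $\mathcal B_\nu$ be the set of tensors that have a certificate at radius $\nu$ for every ordering of the three modes. This set has a semidefinite description of polynomial size.

**Proposition 1.**

(a) $\mathcal B_\nu=\nu\mathcal B_1$ is compact, convex and symmetric. It contains every $T$ with $\|T\|_*\le\nu$.

(b) If $Z$ certifies $T$ at radius $\nu$, then $|\langle T,F\rangle|\le\nu\,|Z^{1/2}[F]|$ for all $F$. Every unfolding of a tensor in $\mathcal B_\nu$ has matrix nuclear norm at most $\nu$.

(c) If $Z\in\mathcal C$, then $(P\otimes Q)Z(P\otimes Q)^\top\in\mathcal C$ for all $P,Q$, and $Z\preceq Z^{(1)}\otimes I$.

The last inequality is the reduction criterion of [20].

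> **Algorithm 1: Recovery at radius $\nu$**
>
> 1. Set $T_0=0$, $\gamma=1/(32\lambda^4)$ and $m=\lceil(2/\gamma)\log k\rceil$.
> 2. For $t=0,\dots,m-1$, using independent sketches in each round:
>    - Obtain the sketches of $R=X-T_t$ from those of $X$ by linearity.
>    - Compute $\rho$ from a norm sketch of $R$ with failure probability $1/(100m)$.
>    - Set $\hat R=\rho\cdot\mathrm{Estimate}(R/\rho)$, or $\hat R=0$ if $\rho=0$.
>    - Let $T_{t+1}$ be the Euclidean projection of $T_t+\gamma\hat R$ onto $\mathcal B_\nu$.
> 3. Output $T_m$.

The radius need not be known. The full decoder tries $O(\log k)$ values and selects an output with a norm sketch (Appendix A.4).

### 3.2 Splitting the residual into flat blocks

We now define $\mathrm{Estimate}(R)$ for $|R|\le1$.

For each mode $c$ and each $0\le j\le J$, the sketch contains the $n\times2^j$ matrix $R_{(c)}S_{c,j}^\top$, where $S_{c,j}$ is a tensor sketch of length $2^j$. Let $\mathcal F_{c,j}$ be the span of the columns of these matrices at levels $0,\dots,j$, and put $\mathcal F_{c,-1}=0$. *Band $j$* of mode $c$ is the orthogonal complement of $\mathcal F_{c,j-1}$ in $\mathcal F_{c,j}$. Its dimension is at most $2^j$.

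A *block* is a triple $\beta=(j_1,j_2,j_3)$. When treating a block, we order the modes so that the numbers $d_c=2^{j_c}$ satisfy
$$d_1\ge d_2\ge d_3,\qquad\text{and we put }s=d_1d_2.$$
Let $U_c$ be an orthonormal basis of band $j_c$ in mode $c$, and let $P_\beta=\bigotimes_cU_cU_c^\top$. The block estimate $\hat R_\beta$ is defined as follows.

- If one of the three bands is zero, then $\hat R_\beta=0$.
- If $s\le k$, then $\hat R_\beta=P_\beta S^\top SR$ for a tensor sketch $S$ of length $k^2$.
- If $s>k$, then $\hat R_\beta$ is the output of Algorithm 2 below.

Finally, $\mathrm{Estimate}(R)=\sum_\beta\hat R_\beta$.

### 3.3 Learning a block from sketched slices

The following heuristic explains the exponent $2$. Consider a $d\times d\times d$ tensor $M$ of unit norm with flat unfoldings. By Proposition 1(b), what matters is the value of $\langle Z,[M][M]^\top\rangle$ for $Z\in\mathcal C$, to accuracy $1/k$. This value is unchanged if $[M][M]^\top$ is partially transposed. For a random slice $x$, the matrix $(\mathrm{vec}\,x\,\mathrm{vec}\,x^\top)^\Gamma$ is an unbiased estimate of the partial transpose, and its operator norm is only about $1/d$. So $N$ slices give accuracy $1/(d\sqrt N)$ at cost $b=d^2N$. The accuracy is $1/\sqrt b$ for every $d$. Algorithm 2 turns this quadratic information into an estimate of $M$ itself.

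**Measurements.** Let $H$ be a Gaussian sketch with $d_1$ rows, and put $R'=(I\otimes I\otimes H)R$. Set $N=\lceil\lambda^{24}k^2/s\rceil$. For $t=1,\dots,N$, draw a standard Gaussian vector $g_t\in\mathbb R^{d_1}$ and three tensor sketches $S_t,S_t',S_t''$ of length $s$. Store
$$S_tR',\qquad S_t'\bar x_t,\qquad S_t''\bar x_t,\qquad\text{where }\bar x_t=R'(I,I,g_t).$$
These measurements depend on the indices $j_c$ but not on the bands. The whole sketch is therefore linear and oblivious.

**Decoding.** The target is $M=(U_1^\top\otimes U_2^\top\otimes I)R'$. Among tensors with the dimensions of $M$, and matrices on its first two modes, define
$$\mathcal V=\{V:\ |G_c(V)|^2\le\lambda^4/d_c\text{ for }c=1,2\},$$
$$\mathcal Z=\{Z\in\mathcal C:\ \operatorname{tr}Z\le1,\ Z^{(c)}\preceq(\lambda^8/d_c)I\text{ for }c=1,2\}.$$
Both sets are convex; $\mathcal V$ is an intersection of two Schatten-4 balls. The decoder plays the game
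$$f(V,Z)=|Z^{1/2}[V-M]|^2=\langle Z,[V-M][V-M]^\top\rangle,$$
minimizing over $\mathcal V$ and maximizing over $\mathcal Z$. Write $\Phi(Z)=\operatorname{tr}(Z\log Z-Z)$. Let $\psi(x)=\min(x,1)$, applied to symmetric matrices through their eigenvalues.

> **Algorithm 2: Block learner**
>
> 1. Set $V_1=0$, $\Theta_1=0$ and $\eta=\lambda^{-8}\sqrt{s/N}$.
> 2. For $t=1,\dots,N$:
>    - Let $Z_t=\arg\max_{Z\in\mathcal Z}\,\langle Z,\Theta_t\rangle-\Phi(Z)$.
>    - Let $\hat M_t=(U_1^\top\otimes U_2^\top\otimes I)S_t^\top S_tR'$.
>    - Let $y_t=U_1^\top(S_t'^\top S_t'\bar x_t)U_2$ and $y_t'=U_1^\top(S_t''^\top S_t''\bar x_t)U_2$.
>    - Let $A_t$ be the partial transpose of
>      $$[V_t][V_t]^\top-[V_t][\hat M_t]^\top-[\hat M_t][V_t]^\top+\tfrac12\left(\mathrm{vec}\,y_t\,\mathrm{vec}\,y_t'^\top+\mathrm{vec}\,y_t'\,\mathrm{vec}\,y_t^\top\right).$$
>    - Set $\Theta_{t+1}=\Theta_t+\psi(\eta A_t)$.
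>    - Let $V_{t+1}$ be the projection of $V_t-2\eta Z_t(V_t-\hat M_t)$ onto $\mathcal V$.
> 3. With $\bar V=\frac1N\sum_{t\le N}V_t$, output $\hat R_\beta=(U_1\otimes U_2\otimes U_3U_3^\top H^\top)\bar V$.

Here and below, $\mathrm{vec}\,y\,\mathrm{vec}\,y'^\top$ means the outer product of $\mathrm{vec}(y)$ and $\mathrm{vec}(y')$.

### 3.4 Higher-order tensors

A *chain* of width $m$ on $q$ modes is the map $\Pi_q$ defined by $\Pi_0=1$ and $\Pi_i=\Omega_i(\Pi_{i-1}\otimes I_n)$, where the $\Omega_i$ are independent Gaussian sketches with $m$ rows. Such maps are standard in tensor train sketching [9].

Put $m_R=\lceil C_3p^2(k+\log p)\rceil$ and $m_L=C_3p^3m_R$, for a large integer constant $C_3$. For $j=1,\dots,p$, draw a chain $L_j$ of width $m_L$ on the modes before $j$, and a chain $R_j$ of width $m_R$ on the modes after $j$. All chains are independent. We store the third-order sketch of
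$$Y_j=(L_j\otimes I_n\otimes R_j)X,$$
padded with zeros to a cube.

The decoder first recovers estimates $\hat Y_j$. Starting from $U_0=1$, it forms the matrices
$$B_j=\big((L_jU_{j-1})^+\otimes I_n\big)[\hat Y_j].$$
For $j<p$ it takes an orthonormal basis $Q_j$ of the column space of $B_j$ and sets $U_j=(U_{j-1}\otimes I_n)Q_j$. The output is the tensor train $\hat X=(U_{p-1}\otimes I_n)B_p$.

## 4 Error analysis

All proofs are in Appendix A.

### 4.1 Recovery guarantees

**Theorem 1.** *For all $n$, $k\ge2$ and $\delta\in(0,1/2)$, there is an oblivious linear sketch of length $b=\tilde O\big((nk+k^2)\log(1/\delta)\big)$ and a decoder running in time $\mathrm{poly}(n,k,\log(1/\delta))$ with the following property. For every $X\in\mathbb R^{n\times n\times n}$, with probability at least $1-\delta$,*
$$\|\hat X-X\|_F\le42\,\min_T\left(\|X-T\|_F+\frac{\|T\|_*}{\sqrt k}\right).$$
*The sketching map is described by $\tilde O(b)$ numbers and is applied to a rank-one tensor in time $\tilde O(b)$.*

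**Theorem 2.** *For every $p\ge3$ there is an $(n,p,k)$-scheme of length $\tilde O(pnk+p^6k^2)$ and factor $O(\sqrt p)$. Decoding, and sketching a rank-one tensor, take time $\mathrm{poly}(n,k,p)$.*

**Corollary 1.** *Let $X=T+E$ have order three, where $T=\sum_{i=1}^rw_i\theta_i$, the $\theta_i$ are arbitrary unit rank-one tensors, and $E$ is arbitrary. Let $\varepsilon\in(0,1)$. From one sketch of length $\tilde O(nr/\varepsilon^2+r^2/\varepsilon^4)$, one computes in polynomial time, with probability $0.99$, a tensor $\hat X$ with*
$$|\hat X-X|\le\zeta:=42\,(|E|+\varepsilon|w|).$$
*On this event:*

1. *$|\hat X(I,u,v)-X(I,u,v)|\le\zeta$ for all unit vectors $u,v$ simultaneously.*
2. *If an algorithm approximates the best fit from a class $\mathcal K$ within a factor $\alpha$, then its output on $\hat X$ is within $\alpha\,\mathrm{dist}(X,\mathcal K)+(\alpha+1)\zeta$ of $X$.*

This follows by taking $k=\lceil r/\varepsilon^2\rceil$, using $\|T\|_*\le\sqrt r\,|w|$, and applying the triangle inequality. If the weights and factors are nonnegative, as in topic models, then $|w|\le|T|$. Every tensor of nonnegative rank $r\le n$ is therefore recovered to any constant relative accuracy from $\tilde O(nr)$ measurements, however its factors overlap.

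### 4.2 Lower bounds

Without a limit on time, the right length is $nk$. This is a standard argument, included for comparison.

**Proposition 2.** *Fix $p$ and $\alpha\ge1$. If $k\ge16\alpha^2$, every $(n,p,k)$-scheme of factor $\alpha$ has length $\Omega(\min\{nk,n^p\})$. A scheme of constant factor and length $O(nk\log k)$ exists.*

For efficient schemes we use the standard hardness assumption for spiked tensors [21, 11]. See [22, 23] for its relation to hypergraphic planted clique.

**Tensor PCA conjecture (order $p$).** *Let $E\in(\mathbb R^d)^{\otimes p}$ have independent standard Gaussian entries, and let $\theta$ be a tensor product of $p$ independent uniform unit vectors. For every $\delta>0$, no randomized polynomial-time algorithm distinguishes $E$ from $E+d^{p(1/4-\delta)}\theta$ with error probability tending to zero.*

**Theorem 3.** *Fix $p\ge3$, $\alpha\ge1$, $\varepsilon>0$ and $a\ge2/p$, and put $n=\lceil k^a\rceil$. Suppose that for all large $k$ there is an $(n,p,k)$-scheme of factor $\alpha$ and length at most $k^{2-\varepsilon}$, whose sampler and decoder run in polynomial time. Then the tensor PCA conjecture of order $p$ is false.*

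The condition $a\ge2/p$ is the range $k^2\le n^p$. A scheme for $k$ is also a scheme for every smaller $k$, so beyond this range essentially the whole tensor must be stored.

## 5 Conclusion

Tensors of bounded nuclear norm can be recovered in polynomial time from a sketch of length $\tilde O(nk+k^2)$. The first term is forced by dimension. The second is forced by computation, assuming the tensor PCA conjecture.

Our logarithmic factors are large, and we make no claim of practical speed. The guarantee holds for each fixed input with high probability. We leave open whether a single map of this length can be decoded efficiently for all inputs, and how long a sketch must be for efficient exact recovery of arbitrary rank-$k$ tensors.

## Appendix A: Proofs

### A.1 Proofs of the propositions

**Proof of Proposition 1.** (a) The constraints are convex and bounded in $(T,Z,Y)$. Replacing $(T,Y)$ by $(aT,a^2Y)$ gives the scaling and the symmetry. A unit tensor $u\otimes v\otimes w$ is certified at radius $1$ by $Z=uu^\top\otimes vv^\top$ with $Y=ww^\top$. The nuclear ball is the convex hull of these tensors.

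(b) Positivity of the block matrix gives $|\langle T_l,F_l\rangle|\le\sqrt{Y_{ll}}\,|Z^{1/2}\mathrm{vec}(F_l)|$ for each slice. Sum over $l$ and apply Cauchy–Schwarz. Since $|Z^{1/2}[F]|\le\|[F]\|$, the nuclear norm bound follows by duality.

(c) The first claim holds because $\Gamma$ commutes with conjugation by $P\otimes Q$. For the second, put $D_{ij}=e_ie_j^\top-e_je_i^\top$. Then $\sum_{i<j}D_{ij}QD_{ij}^\top=(\operatorname{tr}Q)I-Q^\top$ for every square $Q$. Applying this to the second factor gives
$$Z^{(1)}\otimes I-Z^\Gamma=\sum_{i<j}(I\otimes D_{ij})Z(I\otimes D_{ij})^\top\succeq0.\qquad\square$$

We will also use Maurey's sampling argument [24]. If $\|T\|_*\le\nu$, then $T=\nu\,\mathbb E\theta$ for a random unit rank-one tensor $\theta$. Averaging $k$ independent copies shows that
$$|T-T^\circ|\le\nu/\sqrt k\quad\text{for some }T^\circ=\frac\nu k\sum_{i=1}^k\theta_i.\tag{3}$$

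**Proof of Proposition 2.** Let $r=\min\{\lfloor k/(16\alpha^2)\rfloor,n^{p-1}\}$. Let $X$ be standard Gaussian in the $nr$-dimensional space of tensors supported on $r$ fixed parallel fibres. Then $\|X\|_*\le\sqrt r\,|X|$, so a successful decoder has error at most $|X|/4$.

Within this space write $X=X_0+X_1$, with $X_0\in\ker S$ and $X_1\perp\ker S$. The tensor $X_1-X_0$ has the same sketch and norm as $X$, and the same law given $S$. So with probability at least $1/3$ the output is correct for both. This forces $|X_0|\le|X|/4$, that is, $|X_1|^2\ge\frac{15}{16}|X|^2$. Since $\mathbb E\big[|X_1|^2/|X|^2\big]\le b/(nr)$, we get $b\ge5nr/16$.

For the upper bound, list $O(\log k)$ radii $\nu$ as in Appendix A.4. As candidates take $0$ and all tensors $T^\circ$ in (3) whose factors lie in a $1/(p\sqrt k)$-net of the sphere. There are $\exp(O(nk\log k))$ candidates, and one is within $C\sigma_k(X)$ of $X$. A Gaussian sketch of length $O(nk\log k)$ preserves all their distances to $X$ within a factor $2$, with high probability. Return the candidate closest in the sketch. $\square$

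### A.2 Analysis of the block learner

In this subsection the bands and $H$ are fixed, and we assume
$$M\in\mathcal V,\qquad|R'|\le\lambda.\tag{4}$$
Write $\mathbb E_t$ for expectation over step $t$ given the earlier steps. For $V\in\mathcal V$ we have $|V|^2=\operatorname{tr}G_1(V)\le\sqrt{d_1}\,|G_1(V)|$. Together with Proposition 1(c), this gives
$$|V|\le\lambda\quad(V\in\mathcal V),\qquad|Z|^2\le\|Z\|\le\lambda^8/d_1\quad(Z\in\mathcal Z).\tag{5}$$
By (1), the error $W_t=\hat M_t-M$ has mean zero and covariance at most $(C\lambda^2/s)I$.

The next lemma is the central estimate. One step costs $3s$ measurements, and its second moment is $\tilde O(1/s)$.

**Lemma 1.** *For every $Z\in\mathcal Z$ determined before step $t$,*
$$\mathbb E_t\langle Z,A_t\rangle=f(V_t,Z),\qquad\mathbb E_t\langle Z,A_t^2\rangle\le C\lambda^{12}/s.$$

*Proof.* We drop the index $t$, so subscripts now denote slices. Put $x=U_1^\top\bar xU_2=\sum_lg_lM_l$. Given $g$, the matrices $y$ and $y'$ are independent with mean $x$. Hence $\mathbb E\,\mathrm{vec}\,y\,\mathrm{vec}\,y'^\top=[M][M]^\top$, and $\mathbb EA=([V-M][V-M]^\top)^\Gamma$. The first claim follows from $Z^\Gamma=Z$.

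Define the seminorm $\|B\|_Z=|Z^{1/2}B^\Gamma|$. Then $\langle Z,A^2\rangle=\|A^\Gamma\|_Z^2$, so it suffices to bound each term of $A^\Gamma$ in this seminorm.

The partial transpose of $\mathrm{vec}\,P_l\,\mathrm{vec}\,Q_l^\top$ has entry $(P_l)_{ab'}(Q_l)_{a'b}$ at position $((a,b),(a',b'))$. Multiplying out gives, for any tensors $P,Q$,
$$\|[P][Q]^\top\|_Z^2=\sum_{l,m}\langle Z,\ P_lP_m^\top\otimes Q_l^\top Q_m\rangle.\tag{6}$$
For any square matrices $B,D$, write $B\otimes D=(B\otimes I)(I\otimes D)$. Cauchy–Schwarz and the marginal constraints give
$$|\langle Z,B\otimes D\rangle|\le\langle Z^{(1)},BB^\top\rangle^{1/2}\langle Z^{(2)},D^\top D\rangle^{1/2}\le\frac{\lambda^8}{\sqrt s}\,|B||D|.\tag{7}$$
Finally, by cyclicity of the trace,
$$\sum_{l,m}|P_lP_m^\top|^2=|G_2(P)|^2,\qquad\sum_{l,m}|Q_l^\top Q_m|^2=|G_1(Q)|^2.\tag{8}$$

*Deterministic terms.* For $P,Q\in\{V,M\}\subseteq\mathcal V$, equations (6)–(8) and Cauchy–Schwarz yield
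$$\|[P][Q]^\top\|_Z^2\le\frac{\lambda^8}{\sqrt s}\,|G_2(P)|\,|G_1(Q)|\le\frac{\lambda^{12}}s.$$

*Terms linear in $W$.* The quantity $\|[V][W]^\top\|_Z^2$ is a positive semidefinite quadratic form in $W$. Its expectation is therefore at most its value when $W$ has independent entries of variance $v=C\lambda^2/s$. In that case $\mathbb EW_l^\top W_m=0$ for $l\ne m$, and $\mathbb EW_l^\top W_l\preceq vd_1I$. By (6),
$$\mathbb E\|[V][W]^\top\|_Z^2\le vd_1\langle Z^{(1)},G_1(V)\rangle\le v\lambda^8|V|^2\le C\lambda^{12}/s.$$
In the same way, $\mathbb E\|[W][V]^\top\|_Z^2\le vd_2\langle Z^{(2)},G_2(V)\rangle\le C\lambda^{12}/s$.

*Slice terms.* By (6), $\|\mathrm{vec}\,y\,\mathrm{vec}\,y'^\top\|_Z^2=\langle Z,yy^\top\otimes y'^\top y'\rangle$. Given $g$, each of $y-x$ and $y'-x$ has covariance at most $wI$, where $w=C|\bar x|^2/s$. Hence
$$\mathbb E[yy^\top\mid g]\preceq xx^\top+wd_2I,\qquad\mathbb E[y'^\top y'\mid g]\preceq x^\top x+wd_1I.$$
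By conditional independence and the marginal constraints,
$$\mathbb E\big[\langle Z,yy^\top\otimes y'^\top y'\rangle\mid g\big]\le\langle Z,xx^\top\otimes x^\top x\rangle+2\lambda^8w|x|^2+w^2s.$$
We have $|x|\le|\bar x|$ and $\mathbb E|\bar x|^4\le3|R'|^4\le3\lambda^4$. So the last two terms have expectation at most $C\lambda^{12}/s$. For the first term, Wick's formula gives
$$\mathbb E\,xx^\top\otimes x^\top x=G_1(M)\otimes G_2(M)+\sum_{l,m}M_lM_m^\top\otimes M_l^\top M_m+\sum_{l,m}M_lM_m^\top\otimes M_m^\top M_l.$$
By (7) and (8), each of the three terms has inner product at most $\lambda^{12}/s$ with $Z$. Exchanging $y$ and $y'$ handles the remaining term of $A^\Gamma$. $\square$

**Lemma 2.** *For every fixed $Z_*\in\mathcal Z$, we have $\mathbb Ef(\bar V,Z_*)\le C/(\lambda^2k)$.*

*Proof.* We bound the regret of each player.

*The $V$-player.* The tensor $D_t=2Z_t(V_t-\hat M_t)$ is an unbiased estimate of the gradient of the convex function $f(\cdot,Z_t)$ at $V_t$. The tensor $M$ has $d_1$ slices, and $d_1^2\ge s$. So (5) gives
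$$\mathbb E_t|D_t|^2\le4\|Z_t\|^2|V_t-M|^2+\frac{C\lambda^2}s\,d_1|Z_t|^2\le\frac{C\lambda^{18}}s.$$
Since $M\in\mathcal V$, projection gives
$$|V_{t+1}-M|^2\le|V_t-M|^2-2\eta\langle D_t,V_t-M\rangle+\eta^2|D_t|^2.$$
Sum over $t$, and use convexity together with $f(M,Z_t)=0$. This yields
$$\mathbb E\sum_tf(V_t,Z_t)\le\frac{\lambda^2}{2\eta}+\frac{C\eta N\lambda^{18}}s\le C\lambda^{10}\sqrt{N/s}.\tag{9}$$

*The $Z$-player.* Put $\Psi(\Theta)=\max_{Z\in\mathcal Z}\langle Z,\Theta\rangle-\Phi(Z)$. The set $\mathcal Z$ contains $I/s$, and entropy has infinite slope at singular matrices, so $Z_t\succ0$. First-order optimality gives, for all $Z\in\mathcal Z$,
$$\langle Z,\Theta_t\rangle-\Phi(Z)\le\Psi(\Theta_t)-\operatorname{tr}(Z\log Z-Z\log Z_t-Z+Z_t).$$
Add $\langle Z,\psi(\eta A_t)\rangle$ to both sides and maximize the right side over all $Z\succeq0$. We obtain
$$\Psi(\Theta_{t+1})-\Psi(\Theta_t)\le\operatorname{tr}e^{\log Z_t+\psi(\eta A_t)}-\operatorname{tr}Z_t\le\langle Z_t,\eta A_t+\eta^2A_t^2\rangle.$$
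The last step uses the Golden–Thompson inequality and the scalar bound $e^{\psi(x)}\le1+x+x^2$.

The matrices in $\mathcal Z$ have trace at most $1$ and dimension at most $s$. Hence $\Psi(0)\le1+\log s$ and $\Phi(Z_*)\le0$. Since $\psi(x)\ge x-x^2$,
$$\sum_t\langle Z_*,\eta A_t-\eta^2A_t^2\rangle\le\langle Z_*,\Theta_{N+1}\rangle\le\Psi(\Theta_{N+1})\le1+\log s+\sum_t\langle Z_t,\eta A_t+\eta^2A_t^2\rangle.$$
Taking expectations and applying Lemma 1,
$$\mathbb E\sum_t\big(f(V_t,Z_*)-f(V_t,Z_t)\big)\le\frac{1+\log s}\eta+\frac{C\eta N\lambda^{12}}s\le C\lambda^{10}\sqrt{N/s}.\tag{10}$$

Add (9) and (10), and divide by $N$. By convexity, $\mathbb Ef(\bar V,Z_*)\le C\lambda^{10}/\sqrt{Ns}$. The lemma follows from $Ns\ge\lambda^{24}k^2$. $\square$

### A.3 Analysis of one round

**Lemma 3.** *Fix $R$ with $|R|\le1$ and $\Delta\in\mathcal B_{2\nu}$. Then $\hat R=\mathrm{Estimate}(R)$ satisfies*
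$$\big|\mathbb E\langle\Delta,\hat R-R\rangle\big|\le\frac1{32}\left(|\Delta|+\frac\nu{\sqrt k}\right),\qquad\mathbb E|\hat R|^2\le\lambda^4.$$

*Proof.* **Step 1: the bands are flat.** Let $U$ have orthonormal columns orthogonal to $\mathcal F_{c,j}$. Then $U^\top R_{(c)}S_{c,j}^\top=0$, so
$$|U^\top G_c(R)U|\le\big|R_{(c)}(S_{c,j}^\top S_{c,j}-I)R_{(c)}^\top\big|.$$
Applying (1) entrywise, the right side has second moment at most $C2^{-j}$. Therefore, in every block,
$$\mathbb E|U_c^\top G_c(R)U_c|^2\le C/d_c.\tag{11}$$
For band $0$ this holds because $|G_c(R)|\le1$. If $P_c$ is the projector onto $\mathcal F_{c,J}$, then likewise
$$\mathbb E|(I-P_c)G_c(R)(I-P_c)|^2\le C/K.$$

**Step 2: the part outside all blocks.** We have $\sum_\beta P_\beta=P_1\otimes P_2\otimes P_3$. By telescoping, $R-\sum_\beta P_\beta R=O_1+O_2+O_3$, where $O_c$ is obtained from $R$ by applying $I-P_c$ in mode $c$ and projectors in the earlier modes. Thus
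$$0\preceq G_c(O_c)\preceq(I-P_c)G_c(R)(I-P_c).$$
The Schatten-4 norm of the $c$th unfolding of $O_c$ is $|G_c(O_c)|^{1/2}$. By Proposition 1(b) and interpolation, the Schatten-$4/3$ norm of $\Delta_{(c)}$ is at most $(2\nu|\Delta|)^{1/2}$. Hölder's inequality gives
$$\sum_c\mathbb E|\langle\Delta,O_c\rangle|\le3(2\nu|\Delta|)^{1/2}(C/K)^{1/4}\le\frac1{64}\left(|\Delta|+\frac\nu{\sqrt k}\right),\tag{12}$$
provided $C_1$ is large.

**Step 3: reduction to one block.** We will show that every block satisfies
$$\big|\mathbb E\langle\Delta,\hat R_\beta-P_\beta R\rangle\big|\le\frac C\lambda\left(|\Delta|+\frac\nu{\sqrt k}\right),\qquad\mathbb E|\hat R_\beta|^2\le C\lambda^2,\tag{13}$$
with $C$ independent of $C_2$. There are $(J+1)^3=\lambda/C_2$ blocks. So for large $C_2$ the lemma follows from (12), (13) and Minkowski's inequality.

If $s\le k$, the block estimate is unbiased given the bands. By (1) its second moment is at most $1+Cd_1d_2d_3/k^2\le C$. This proves (13) in that case.

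**Step 4: blocks with $s>k$.** Put
$$\Lambda=U_1\otimes U_2\otimes U_3U_3^\top H^\top,\qquad h=\|HU_3\|=\|\Lambda\|.$$
Since $d_3\le d_1$, we have $\mathbb Eh^4\le C$. Also $|\bar V|\le\lambda$ always, which gives the second half of (13).

Because $\mathbb EH^\top H=I$, the mean of $\Lambda M$ given the bands is $P_\beta R$. It remains to bound $\mathbb E|\langle\Delta,\Lambda F\rangle|$, where $F=\bar V-M$.

For $c=1,2$ we have $0\preceq G_c(M)\preceq U_c^\top G_c(R')U_c$. Applying (2) entrywise gives $\mathbb E|G_c(R')-G_c(R)|^2\le2/d_1$. With (11), this yields $\mathbb E|G_c(M)|^2\le C/d_c$. Moreover $\mathbb E|R'|^4\le3$. By Markov's inequality, (4) fails with probability at most $C/\lambda^4$.

We always have $|\langle\Delta,\Lambda F\rangle|\le|\Delta|\,h\,(\lambda+|R'|)$. By Cauchy–Schwarz, the failure event contributes at most $C|\Delta|/\lambda$ to the expectation.

Now suppose (4) holds. Let $Z$ certify $\Delta$ at radius $2\nu$, in the mode order of this block. Put $Z_0=(U_1\otimes U_2)^\top Z(U_1\otimes U_2)$. For $c=1,2$, let $\Pi_c$ be the spectral projector of $Z_0^{(c)}$ onto eigenvalues at most $\lambda^8/d_c$. Since $\operatorname{tr}Z_0\le1$, the rank of $I-\Pi_c$ is at most $d_c/\lambda^8$. Define
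$$Z_*=(\Pi_1\otimes\Pi_2)Z_0(\Pi_1\otimes\Pi_2).$$
Then $Z_*\in\mathcal C$ by Proposition 1(c), and $Z_*^{(c)}\preceq\Pi_cZ_0^{(c)}\Pi_c$. So $Z_*\in\mathcal Z$. It does not depend on the randomness in the steps of Algorithm 2.

Let $F'=(\Pi_1\otimes\Pi_2\otimes I)F$. Since $F\in2\mathcal V$,
$$\operatorname{tr}\big((I-\Pi_c)G_c(F)\big)\le\frac{\sqrt{d_c}}{\lambda^4}\cdot\frac{4\lambda^2}{\sqrt{d_c}}=\frac4{\lambda^2}\qquad(c=1,2).$$
Hence $|F-F'|\le4/\lambda$. By Proposition 1(b),
$$|\langle\Delta,\Lambda F\rangle|\le2\nu\,|Z^{1/2}[\Lambda F']|+\frac{4h|\Delta|}\lambda\le2\nu h\sqrt{f(\bar V,Z_*)}+\frac{4h|\Delta|}\lambda.$$
Apply Lemma 2 conditionally on the bands and $H$, and then use $\mathbb Eh\le C$. This proves (13). $\square$

### A.4 Proof of Theorem 1

**Convergence at a correct radius.** Let $T$ attain $\sigma=\sigma_k(X)$, and suppose $\|T\|_*\le\nu\le2\|T\|_*$. Put $\tau=|X-T|+\nu/\sqrt k\le2\sigma$.

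Consider a modified Algorithm 1 in which $\rho$ is replaced by $|R|$ whenever the norm sketch fails. It agrees with the actual algorithm with probability at least $0.99$.

Condition on the rounds before $t$ and on $\rho$. The tensor $\Delta=T-T_t$ lies in $\mathcal B_{2\nu}$, and $R=\Delta+(X-T)$. Therefore
$$\rho\le2(|\Delta|+\tau),\qquad2\langle\Delta,R\rangle\ge|\Delta|^2-\tau^2.$$
Projection onto $\mathcal B_\nu$ does not increase the distance to $T$. Lemma 3 and $\gamma\lambda^4=1/32$ then give
$$\begin{aligned}\mathbb E|T-T_{t+1}|^2&\le|\Delta|^2-2\gamma\langle\Delta,R\rangle+\frac{\gamma\rho}{16}(|\Delta|+\tau)+\frac{\gamma\rho^2}{32}\\&\le(1-\gamma)|\Delta|^2+\gamma\tau^2+\frac\gamma4(|\Delta|+\tau)^2\\&\le\left(1-\frac\gamma2\right)|\Delta|^2+\frac{3\gamma}2\tau^2.\end{aligned}$$
Since $|T|\le\nu$, we obtain $\mathbb E|T-T_m|^2\le\nu^2/k+3\tau^2\le4\tau^2$. By Markov's inequality, the actual algorithm satisfies $|X-T_m|\le\sigma+10\tau\le21\sigma$ with probability at least $0.95$.

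**Finding the radius.** If $\|T\|_*\le|X|/2$, then $\sigma\ge|X|/2$, and the zero tensor has error at most $2\sigma$. Otherwise $|X|/2<\|T\|_*\le\sqrt k\,|X|$, because $\sigma\le|X|$.

Obtain $\rho_0\in[|X|,2|X|]$ from an independent norm sketch with failure probability $0.01$. Run Algorithm 1 for each $\nu=2^i\rho_0$ with $-2\le i\le\lceil\log_2\sqrt k\rceil$. In the second case one of these radii is correct. Include $0$ as a further candidate. With probability at least $0.9$, some candidate has error at most $21\sigma$.

Repeat this $O(\log(1/\delta))$ times independently. Estimate the errors of all candidates within a factor $2$ using a fresh norm sketch, with total failure probability $\delta/2$. The candidate with the smallest estimate has error at most $42\sigma$, with probability at least $1-\delta$.

**Length and update time.** In one round, the range sketches have length $O(nK)$. Each of the at most $\lambda$ blocks has length $O(\lambda^{24}k^2)$, since $s\le K^2$. There are $O(\lambda^4\log k)$ rounds. This gives the stated length.

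For a rank-one input, the range sketches and each product with $H$ take time $\tilde O(nK)$. Each step of a block takes time $O(n+s\log s)$, and $N=\tilde O(k)$ because $s>k$. So the update time is $\tilde O(b)$. The matrices $H$, the vectors $g_t$ and the hash functions fit in the same bound.

**Decoding time and numerical accuracy.** Besides linear algebra, the decoder solves polynomially many convex programs, over $\mathcal B_\nu$, $\mathcal V$ and $\mathcal Z$. These sets have efficient separation oracles and explicit interior points in their linear spans, and the objectives are strongly convex. The ellipsoid method therefore finds a feasible point within any inverse-polynomial distance of the optimizer in polynomial time, with distances in $\mathcal B_\nu$ measured relative to $\nu$.

This accuracy suffices. The matrices $\Theta_t$ are accumulated directly, so (10) still applies to the exact maximizers $Z_t$. Inexact solutions only add inverse-polynomial terms to (9), and inverse-polynomial multiples of $\nu^2$ to the recursion above. Both are absorbed by the slack in the constants and probabilities. $\square$

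### A.5 Proof of Theorem 2

**Lemma 4.** *Let $\Pi$ be a chain of width $m\ge q$ on $q$ modes.*

*(a) For fixed matrices $x,y$, the quantity $\langle\Pi x,\Pi y\rangle$ has mean $\langle x,y\rangle$ and variance at most $(Cq/m)|x|^2|y|^2$.*

*(b) Let $\mathcal U_0=\mathbb R$, and let $\mathcal U_i\subseteq\mathcal U_{i-1}\otimes\mathbb R^n$ be fixed subspaces of dimension at most $r$. If $m\ge Cq^2(r+\log(q/\delta))$, then with probability $1-\delta$ the singular values of $\Pi$ on $\mathcal U_q$ lie in $[1/2,2]$.*

*Proof.* (a) Let $x_i,y_i$ be the results of applying the first $i$ links. By (2), $\langle x_i,y_i\rangle$ is a martingale, and $\mathbb E|x_i|^4\le(1+2/m)^i|x|^4\le e^2|x|^4$. The same holds for $y$. By (2) and Cauchy–Schwarz, each increment has variance at most $(2e^2/m)|x|^2|y|^2$.

(b) Condition on the earlier links. With probability $1-\delta/q$, the map $\Omega_i$ distorts lengths in $(\Pi_{i-1}\otimes I)\mathcal U_i$ by a factor within $1\pm1/(2q)$. Multiply these factors. $\square$

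Let $T$ attain $\sigma=\sigma_k(X)$. By (3) there is a sum $T^\circ$ of $k$ rank-one tensors with $|X-T^\circ|\le\sigma$. Let $X_j$ and $T_j^\circ$ denote the unfoldings whose rows are indexed by the first $j$ modes. Put
$$e_j=|(I-U_jU_j^\top)X_j|\quad(0\le j<p),\qquad e_p=|X-\hat X|.$$
Then $e_0=0$.

Fix $j$ and condition on all sketches with smaller index. This fixes $U=U_{j-1}$, which has at most $m_R$ columns. Write $L=L_j$ and $R=R_j$. We invoke at most ten events below. For large $C_3$, each fails with probability at most $1/(100p)$.

**The third-order estimate.** By Lemma 4(a) and Chebyshev's inequality, a chain of either width at most doubles the norm of a fixed matrix. So $|(L\otimes I\otimes R)(X-T)|\le4|X-T|$.

Write an optimal nuclear decomposition as $T=\sum_iw_i\,a_i\otimes u_i\otimes c_i$, with $w_i\ge0$ and $u_i$ in mode $j$. Apply the same doubling bound to the matrices with columns $\sqrt{w_i}\,a_i$ and $\sqrt{w_i}\,c_i$. Then
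$$\|(L\otimes I\otimes R)T\|_*\le\Big(\sum_iw_i|La_i|^2\Big)^{1/2}\Big(\sum_iw_i|Rc_i|^2\Big)^{1/2}\le4\|T\|_*.$$
Hence $\sigma_k(Y_j)\le4\sigma$. Theorem 1 with $\delta=1/(100p)$ gives $|\hat Y_j-Y_j|\le C\sigma$.

**Removing the left chain.** The column spaces of $U_0,\dots,U_{j-1}$ are nested as in Lemma 4(b), so $LU$ has least singular value at least $1/2$. Put
$$A=(U^\top\otimes I)X_j,\qquad\tilde A=\big((LU)^+L\otimes I\big)X_j,\qquad F=(I-UU^\top)X_{j-1}.$$
Then $|\tilde A-A|=|(LU)^+LF|\le4|U^\top L^\top LF|$. Since $U^\top F=0$, Lemma 4(a) gives
$$\mathbb E|U^\top L^\top LF|^2\le\frac{Cp\,m_R}{m_L}\,e_{j-1}^2.$$
By Markov's inequality and the bound on $\hat Y_j$,
$$|\tilde A-A|\le\frac{e_{j-1}}{4\sqrt p},\qquad|B_j-\tilde AR^\top|\le C\sigma.\tag{14}$$

**Removing the right chain.** Let $j<p$ and put $A^\circ=(U^\top\otimes I)T_j^\circ$, so that $|A-A^\circ|\le\sigma$. The rows of $A^\circ$ lie in the span of $k$ product vectors. Let $V$ be an orthonormal basis of that span. The spans of the initial factors of these product vectors are nested as in Lemma 4(b), so $RV$ has least singular value at least $1/2$. Consequently
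$$A^\circ=A^\circ R^\top\Xi,\qquad\text{where }\Xi=((RV)^+)^\top V^\top\text{ and }\|\Xi\|\le2.$$
The matrix $\tilde A-A^\circ$ is independent of $R$, so $R$ at most doubles its norm. With (14), this gives $|B_j-A^\circ R^\top|\le C\sigma+e_{j-1}/(2\sqrt p)$. The columns of $B_j\Xi$ lie in the range of $Q_j$. Therefore
$$|(I-Q_jQ_j^\top)A|\le|A-A^\circ|+|A^\circ-B_j\Xi|\le C\sigma+e_{j-1}/\sqrt p.$$

**Accumulating the errors.** By Pythagoras, $e_j^2=e_{j-1}^2+|(I-Q_jQ_j^\top)A|^2$ for $j<p$. For $j=p$ we have $R=1$ and $e_p^2=e_{p-1}^2+|A-B_p|^2$, and (14) applies directly. In both cases
$$e_j^2\le(1+2/p)\,e_{j-1}^2+C\sigma^2.$$
So $e_p\le C\sqrt p\,\sigma$ with probability at least $0.9$.

Each $Y_j$ has side at most $\max\{n,m_L\}$, and $m_L=\tilde O(p^5k)$. This gives the stated length. The products $L_jU_{j-1}$ are computed in polynomial time by the recursion $\Pi_iU_i=\Omega_i(\Pi_{i-1}U_{i-1}\otimes I)Q_i$. A chain is applied to a rank-one tensor in the same way. $\square$

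### A.6 Proof of Theorem 3

We hide the unknown spike among many spikes of our own and run the decoder. Its output then has a small correlation with the unknown spike. A short sketch reads only a small fraction of the available dimensions, so we can simulate many independent runs from one observation. Their sum detects the spike below the conjectured threshold.

We may assume $\varepsilon\le1$. Set $\delta=\varepsilon/30$ and
$$D=d^p,\quad r=\lceil D^{1/2+3\delta}\rceil,\quad k=\lceil D^{1/2+4\delta}\rceil,\quad m=\lceil D^{7\delta}\rceil,\quad\ell=\log^2d,\quad\mu=\frac{D^{1/4-\delta}}{\sqrt{2\ell}}.$$
Then $n\ge k^{2/p}\ge d$. By padding inputs and truncating outputs, the scheme applies in dimension $d$. Its length $b$ satisfies $mb\le D$ for large $d$, because
$$7\delta+(1/2+4\delta)(2-\varepsilon)=1-4\delta\varepsilon.$$

We use the matrix Chernoff bound [25] in the following form. Let independent positive semidefinite $D\times D$ matrices have norm at most $1$, and let the mean of their sum have norm at most $1$. Then the sum has norm greater than $\ell$ with probability at most $D(e/\ell)^\ell=d^{-\omega(1)}$.

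**Step 1: one run.** Let $\theta_1,\dots,\theta_r$ be independent copies of $\theta$. Put $\Theta=\sum_i\theta_i$ and $X=\mu\Theta+E$, with $E$ standard Gaussian. Let $F$ be the decoder's output on $X$, scaled to unit norm, with $F=0$ if the output is zero.

The variable $|\Theta|^2$ has mean $r$ and variance at most $2r^2/D$. Hence $|\Theta|/\sqrt r\to1$ in $L^1$. Since $\mu^2r\ge D^{1+\delta}/(2\ell)$ and $r/k\to0$, with probability $1-o(1)$ we have
$$\sigma_k(X)\le|E|+\mu r/\sqrt k=o(\mu\sqrt r).$$
So $\langle F,\Theta\rangle\ge(1-o(1))\sqrt r$ with probability at least $2/3-o(1)$. Also $\langle F,\Theta\rangle\ge-|\Theta|$ always. It follows that $\mathbb E\langle F,\Theta\rangle\ge\sqrt r/4$ for large $d$. By exchangeability,
$$a_0:=\mathbb E\langle F,\theta_1\rangle\ge\frac1{4\sqrt r},\qquad\mathbb E\langle F,\theta_1\rangle^2\le\frac1r\,\mathbb E\Big\|\sum_i\theta_i\theta_i^\top\Big\|\le\frac{2\ell}r.\tag{15}$$
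The last bound is matrix Chernoff, using $\mathbb E\theta_i\theta_i^\top=I/D$ and $r\le D$.

**Step 2: simulating $m$ runs.** Let $Y_0$ be the tensor PCA instance, and let $\tilde E$ be a fresh standard Gaussian tensor. Form
$$Y=(Y_0+\tilde E)/\sqrt2,\qquad Y'=(Y_0-\tilde E)/\sqrt2.$$
This is Gaussian cloning [26]: the noise terms of $Y$ and $Y'$ are independent and standard.

For $j=1,\dots,m$, sample a sketch $S_j$ and a Kronecker product $O_j$ of $p$ independent Haar orthogonal matrices. Let $P_j$ be the projector onto the row space of $S_jO_j$. Averaging over $O_j$ one mode at a time shows that $\mathbb EP_j$ is a multiple of $I$. So $\mathbb EP_j\preceq(b/D)I$, and $\|\sum_jP_j\|\le\ell$ with probability $1-o(1)$. If this fails, the test reports no spike.

On this event, the map $\mathcal Py=\ell^{-1/2}(P_1y,\dots,P_my)$ into $\bigoplus_j\mathrm{range}(P_j)$ has norm at most $1$. Add to $\mathcal PY$ an independent Gaussian vector on that space with covariance $I-\mathcal P\mathcal P^\top$. In the spiked case, the result has the law of
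$$\big(P_j(\mu\theta+E_j)\big)_{j\le m},$$
where the $E_j$ are independent standard Gaussian tensors.

Since $S_jO_jP_j=S_jO_j$, we can now compute the sketch under $S_j$ of
$$X^{(j)}=O_j(\mu\theta+E_j)+\mu\sum_{i=2}^r\theta_{j,i},$$
drawing the $\theta_{j,i}$ ourselves. Decode this sketch, normalize the output, and apply $O_j^\top$ to obtain $F_j$. Put $W=\sum_jF_j$. The test reports a spike if $W\ne0$ and
$$\langle W,Y'\rangle/|W|>\log d.$$
It runs in polynomial time.

**Step 3: correctness.** Without a spike, $W$ is independent of $Y'$. The statistic is then standard Gaussian whenever $W\ne0$, so the error probability is $o(1)$.

With a spike, consider the ideal experiment that uses independent $E_j$ whether or not $\|\sum_jP_j\|\le\ell$. It can be coupled to the simulation so that the two agree with probability $1-o(1)$. Given $\theta$, the $F_j$ in this experiment are independent and identically distributed. Each $X^{(j)}$ has the law of $X$ in Step 1, with $O_j\theta$ in the role of $\theta_1$.

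Write $\theta=u_1\otimes\cdots\otimes u_p$, and let $Q$ act as $2u_cu_c^\top-I$ in one mode $c$. Replacing $(O_j,E_j)$ by $(O_jQ,QE_j)$ preserves their law and leaves $X^{(j)}$ unchanged. It replaces $F_j$ by $QF_j$. So the conditional mean of $F_j$ is fixed by all $p$ such reflections, and is therefore a multiple of $\theta$. By (15), it equals $a_0\theta$.

It follows that $\mathbb E|W-ma_0\theta|^2\le m$. By (15), $\langle W,\theta\rangle$ has mean $ma_0$ and variance at most $2m\ell/r=o(m^2a_0^2)$. Thus, with probability $1-o(1)$,
$$\frac{\langle W,\theta\rangle}{|W|}\ge\frac{ma_0/2}{ma_0+\sqrt{m\ell}}\ge\min\left\{\frac14,\ \frac1{16}\sqrt{\frac m{r\ell}}\right\}.$$
Given $W$ and $\theta$, the test statistic is Gaussian with variance $1$ and mean
$$\frac{D^{1/4-\delta}}{\sqrt2}\cdot\frac{\langle W,\theta\rangle}{|W|}=\Omega\left(\frac{D^\delta}{\sqrt\ell}\right).$$
It exceeds $\log d$ with probability $1-o(1)$. The test therefore refutes the conjecture. $\square$
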